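# DIMENSION LOWER BOUNDS FOR SEQUENTIAL REALIZATIONS OF STRING-AVERAGING PROJECTION SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor and Tom rewrote the string-averaging operator on $R^n$, with $S$ strings of length at most $L$, as a product of $L+1$ projections in a space of dimension $nS$. We show that for $n\ge4$ and $S,L\ge2$ this is nearly optimal in the worst case. Even with arbitrary closed convex sets and an arbitrary injective affine embedding, reproducing the operator can require $L+1$ projections, and doing so with $L+1$ projections can require dimension $(n-3)S$. If $k\ge L+1$ projections are allowed, the worst-case dimension is $n(1+SL/k)$ up to absolute constant factors. For strings of length one, in contrast, dimension $n+1$ always suffices.

**Keywords:** Projection methods; string-averaging; product space; lower bounds; proximity operators

## 1 INTRODUCTION

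This paper asks how much room is needed to turn a parallel projection algorithm into a sequential one. The **convex feasibility problem** asks for a common point of finitely many closed convex subsets of $V=R^n$, and it is **inconsistent** when there is none. In the **string-averaging** algorithm of Censor, Elfving and Herman [5], the current point is projected along each of $S$ strings of sets, and the next iterate is a weighted mean of the $S$ results. Censor and Tom [6] proved that this algorithm converges, consistent or not, as soon as one orbit is bounded. Their main step [6, Theorem 5.1] uses Pierra's product space [16]: if the strings have length at most $L$, then one iteration is a product of $L+1$ projections in $V^S$. This makes available the theory of cyclic projections, which for inconsistent problems goes back to Gubin, Polyak and Raik [9].

The translation raises the dimension from $n$ to $nS$. Since its purpose is to transfer theorems, the new sets need not be products, and their projections need not be easy to compute. We therefore allow any closed convex sets, depending on the data in any way, and any injective affine embedding of $V$. We require only that the product of the projections reproduce the string-averaging operator. This freedom is substantial. For the simultaneous method, where $L=1$, it reduces the dimension to $n+1$, whatever the number of sets.

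Our main result is that no such reduction survives the passage to strings of length two. For $n\ge4$, any string lengths $\gamma_1,\dots,\gamma_S$ and any positive weights, we construct polytopes for which every translation into $k$ projections in $R^N$ satisfies

$$\lfloor k/2\rfloor\,N\ \ge\ (n-3)\sum_{t=1}^S\lfloor\gamma_t/2\rfloor .$$

The inequality holds even if proximity operators are used in place of projections. Together with a refinement for odd lengths, it shows that for $L\ge2$ and $k=L+1$ the dimension $nS$ of [6] cannot be lowered below $(n-3)S$. We also give a translation that trades dimension for additional projections. For $n\ge4$, $S,L\ge2$ and all $k\ge L+1$, the two results determine the worst-case dimension up to an absolute factor.

Smaller product spaces have been proposed by Dao, Dizon, Hogan and Tam [7] and by Campoy [4], whose reformulations save one copy of $V$. The closest lower bounds that we know are the minimal lifting theorems of Ryu [17] and Malitsky and Tam [10]; see also Morin, Banert and Giselsson [12]. By [10, Theorem 3.3], a splitting method for $m\ge2$ maximally monotone operators needs $m-1$ copies of the space if it uses only fixed linear operations and one evaluation of each resolvent per iteration. Those theorems restrict access to the data, so they do not apply to sets tailored to a given problem. Our bound concerns one fixed operator and has no such restriction. On the other hand, it concerns reproducing that operator, and not merely finding its fixed points. Related representation questions were studied by Oikhberg [13], for products of linear projections, and by Bauschke, Bui and Wang [2], for sums and averages that are again projections.

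Section 2 collects standard facts, and Section 3 contains the definitions and the upper bounds. Section 4 attaches an alternating bilinear form to a product of proximity operators and constructs polytopes that force this form to have large rank. The main theorems are proved in Section 5.

## 2 PRELIMINARIES

All spaces are Euclidean, and $e_1,e_2,\dots$ denote the standard basis vectors. The projection $P_C$ onto a nonempty closed convex set $C$ is characterized by

$$p=P_C(y)\iff p\in C\ \text{ and }\ \langle y-p,z-p\rangle\le0\ \text{ for all }z\in C. \tag{1}$$

The **proximity operator** of a proper lower semicontinuous convex function $f$ sends $y$ to the minimizer $p$ of $f+\frac12\|\cdot-y\|^2$. Equivalently,

$$f(z)\ge f(p)+\langle y-p,z-p\rangle\quad\text{for all }z. \tag{2}$$

The following facts are due to Moreau [11]; see also [3].

**Proposition 2.1** *Projections, and convex combinations of proximity operators, are proximity operators. Every proximity operator $Q$ satisfies $\|Qy-Qy'\|^2\le\langle Qy-Qy',y-y'\rangle$, and is therefore nonexpansive.*

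On $R^m\times R^m$ we use the standard symplectic form

$$\sigma\big((a,b),(a',b')\big):=\langle a,b'\rangle-\langle a',b\rangle .$$

It is alternating and nondegenerate, and $|\sigma(z,z')|\le\|z\|\,\|z'\|$.

## 3 SEQUENTIAL REALIZATIONS

### 3.1 The String-Averaging Operator and Its Realizations

For $t=1,\dots,S$, the $t$-th string is a list $C_{t,1},\dots,C_{t,\gamma_t}$ of nonempty closed convex subsets of $V$, with $\gamma_t\ge1$. We put $L:=\max_t\gamma_t$. Given positive weights $\omega_t$ with sum one, the **string-averaging operator** is

$$T:=\sum_{t=1}^S\omega_tT_t,\qquad T_t:=P_{C_{t,\gamma_t}}\cdots P_{C_{t,1}}. \tag{3}$$

**Definition 3.1** An **$(N,k)$-realization** of a map $T:V\to V$ consists of an injective affine map $\delta:V\to R^N$ and projections $Q_1,\dots,Q_k$ onto nonempty closed convex subsets of $R^N$ such that

$$Q_k\cdots Q_1(\delta(x))=\delta(T(x))\quad\text{for all }x\in V. \tag{4}$$

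In a **proximal** realization the $Q_j$ may be arbitrary proximity operators. A realization is **isometric** if $\delta$ preserves distances.

In these terms, [6, Theorem 5.1] says that the operator (3) has an isometric $(nS,L+1)$-realization. One can always increase $k$ by adding projections onto the whole space.

### 3.2 Strings of Length One

**Proposition 3.2** *If $L=1$, then the operator (3) has an isometric $(n+1,2)$-realization.*

**Proof.** Let $K$ consist of the pairs $(z,s)\in V\times R$ for which there are $y_t\in C_{t,1}$ with

$$z=\sum_t\omega_ty_t,\qquad s\ge\Big(\sum_t\omega_t\|y_t-z\|^2\Big)^{1/2}.$$

The last expression is a seminorm of $(y_1,\dots,y_S)$, so $K$ is convex. It is closed because a bound on $(z,s)$ bounds all the $y_t$. For $x\in V$ and $(z,s)\in K$,

$$\|(x,0)-(z,s)\|^2\ge\|x-z\|^2+\sum_t\omega_t\|y_t-z\|^2=\sum_t\omega_t\|x-y_t\|^2,$$

with equality when $s$ equals the seminorm. The minimum is therefore attained at $y_t=P_{C_{t,1}}(x)$, and the first component of $P_K(x,0)$ is $T(x)$. Take $\delta(x)=(x,0)$, $Q_1=P_K$ and $Q_2=P_{V\times\{0\}}$. ■

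### 3.3 Trading Dimension for Projections

The next construction applies the translation of [6] to $q$ strings at a time. One additional copy of $V$ holds the starting point, and another holds the running average.

**Proposition 3.3** *For every integer $q\ge1$, the operator (3) has an isometric $\big((q+2)n,\ \lceil S/q\rceil(L+1)\big)$-realization.*

**Proof.** For $x\in V$ and $a\in R^{q+2}$ write $x\otimes a:=(a_1x,\dots,a_{q+2}x)\in V^{q+2}$. Fix a unit vector $e\in R^{q+2}$ and put $\delta(x):=x\otimes e$. Divide the strings into $\lceil S/q\rceil$ groups of size at most $q$. We process one group after another, with $L+1$ projections for each.

Let $s$ be the total weight of the strings already processed. We maintain a vector $a$, independent of $x$, with $\|a\|^2=s$ and $a\perp e-a$, such that the current image of $\delta(x)$ is

$$y\otimes a+x\otimes(e-a),\qquad\text{where}\quad sy=\sum_{t\text{ processed}}\omega_tT_t(x). \tag{5}$$

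Initially $a=0$.

Let $\mathcal G$ be the next group. The space $a^\perp$ has dimension at least $q+1$ and contains $e-a$, whose squared length is $1-s$. Hence we can write

$$e-a=b+\sum_{t\in\mathcal G}b_t,\qquad\|b_t\|^2=\omega_t,$$

with pairwise orthogonal vectors in $a^\perp$. Indeed, choose orthogonal vectors of the required lengths, and move their sum to $e-a$ by an orthogonal map of $a^\perp$.

Extend $(b_t)_{t\in\mathcal G}$ to an orthogonal basis of $R^{q+2}$. For $z\in V^{q+2}$, let $z_t\in V$ be the coefficient of $b_t$ in this basis. For $j=1,\dots,L$, project onto

$$\{z\mid z_t\in C_{t,j}\text{ for all }t\in\mathcal G\text{ with }j\le\gamma_t\}.$$

This projects each constrained coefficient onto its set and leaves the others unchanged. After these $L$ steps the current point is

$$y\otimes a+\sum_{t\in\mathcal G}T_t(x)\otimes b_t+x\otimes b .$$

Put $a':=a+\sum_{t\in\mathcal G}b_t$ and $s':=\|a'\|^2=s+\sum_{t\in\mathcal G}\omega_t$. Projection onto the subspace $V\otimes\operatorname{span}\{a',b\}$ gives $y'\otimes a'+x\otimes b$, where $s'y'=sy+\sum_{t\in\mathcal G}\omega_tT_t(x)$. Since $b=e-a'$ is orthogonal to $a'$, this restores (5). After the last group $s=1$ and $a=e$, so the current point is $\delta(T(x))$. ■

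The embedding used here does not depend on $T$. Taking $q=1$, we see that the general scheme of [6, Algorithm 3.3], whose operator is a product of string-averaging operators, is also a cyclic projection method in $R^{3n}$.

## 4 TOOLS FOR THE LOWER BOUND

Affine sets cannot give a lower bound that grows indefinitely with $S$ for fixed $n$ and $L$. For such sets, all intermediate points of the realization in [6] lie in $L+1$ affine subspaces of dimension at most $n$, and one may restrict the realization to their affine hull. We shall instead compare the values of $T$ at many distant points, using two quantities. For a map $U$ of a Euclidean space into itself, put

$$E_U(x,y):=\|x-y\|^2-\|Ux-Uy\|^2,\qquad W_U(x,y):=\langle(Ux-x)+(Uy-y),\,y-x\rangle .$$

### 4.1 The Alternating Form of a Sequential Algorithm

Let $H$ be a Euclidean space. For $r=(r_1,\dots,r_k)$ and $r'$ in $H^k$, with the convention $r_0=r_0'=0$, define

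$$\beta_k(r,r'):=\sum_{j=1}^k\big(\langle r_{j-1},r'_j\rangle-\langle r'_{j-1},r_j\rangle\big),\qquad \rho_k(r):=\sum_{j=1}^k\langle r_{j-1}-r_j,r_j\rangle .$$

In particular $\beta_0=\beta_1=0$. Expanding the scalar products gives

$$\sum_{j=1}^k\big\langle(r_{j-1}-r_j)+(r'_{j-1}-r'_j),\,r'_j-r_j\big\rangle=\beta_k(r,r')+\rho_k(r')-\rho_k(r). \tag{6}$$

With $\kappa=\lfloor k/2\rfloor$ and $r_{k+1}=0$, define the linear map

$$\Phi_k(r):=\big((r_{2i-1}-r_{2i+1})_{i=1}^{\kappa},\ (r_{2i})_{i=1}^{\kappa}\big)\in H^\kappa\times H^\kappa .$$

Grouping the terms $j=2i$ and $j=2i+1$ of $\beta_k$, we obtain

$$\beta_k(r,r')=\sigma(\Phi_k(r),\Phi_k(r')),\qquad\|\Phi_k(r)\|\le\sqrt{5\kappa}\,\max_j\|r_j\|. \tag{7}$$

For even $k$ the map $\Phi_k$ is bijective, so $\beta_k$ is nondegenerate.

**Lemma 4.1** *Let $Q=Q_k\cdots Q_1$ be a product of proximity operators on $R^N$, and put $r_j(y):=Q_j\cdots Q_1(y)-y$. There is a function $\varphi:R^N\to R$ such that, for all $y,y'$ and $j$,*

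$$\|r_j(y')-r_j(y)\|^2\le kE_Q(y,y'), \tag{8}$$

$$\big|W_Q(y,y')-\beta_k(r(y),r(y'))-\varphi(y')+\varphi(y)\big|\le\tfrac12E_Q(y,y'). \tag{9}$$

**Proof.** Let $Q_j$ be the proximity operator of $f_j$. Put $p_j:=y+r_j$ and $u_j:=p_{j-1}-p_j=r_{j-1}-r_j$. Primes denote the same quantities at $y'$, and $\Delta$ denotes the primed value minus the unprimed one. By (2), the numbers

$$a_j:=f_j(p'_j)-f_j(p_j)-\langle u_j,\Delta p_j\rangle,\qquad a'_j:=f_j(p_j)-f_j(p'_j)+\langle u'_j,\Delta p_j\rangle$$

are finite and nonnegative. Their sum is $\langle\Delta u_j,\Delta p_j\rangle$. Since $\Delta p_{j-1}=\Delta p_j+\Delta u_j$, telescoping gives

$$E_Q(y,y')=\sum_{j=1}^k\big(\|\Delta u_j\|^2+2a_j+2a'_j\big). \tag{10}$$

Now (8) follows from $\Delta r_j=-\sum_{i\le j}\Delta u_i$ and the Cauchy–Schwarz inequality.

Next, $r_k=-\sum_ju_j$, and $y'-y=\Delta p_j-\Delta r_j$ for each $j$. Therefore

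$$W_Q(y,y')=\sum_j\langle u_j+u'_j,\Delta r_j\rangle-\sum_j\langle u_j+u'_j,\Delta p_j\rangle .$$

The first sum is given by (6), while

$$-\langle u_j+u'_j,\Delta p_j\rangle=a_j-a'_j-2f_j(p'_j)+2f_j(p_j).$$

Take $\varphi(y):=\rho_k(r(y))-2\sum_jf_j(p_j)$. The left side of (9) is then $|\sum_j(a_j-a'_j)|$, which is at most $\frac12E_Q(y,y')$ by (10). ■

### 4.2 A Rank Obstruction on a Grid

Let $M\ge1$. For a positive integer $\ell$, put $h:=1/\ell$ and $Z:=\{0,h,2h,\dots,1\}^{2M}$. An **arc** is an ordered pair $(v,w)$ of points of $Z$ at distance $h$.

The next lemma is proved by passing to a limit and differentiating. This is the pattern of the nonembedding arguments for Heisenberg groups due to Pansu [15] and Semmes [18], but only classical differentiation is needed here. For the theorems of Kirszbraun and Rademacher see, e.g., [14].

**Lemma 4.2** *Let $\Omega$ be a nondegenerate alternating bilinear form on $R^{2M}$, and let $\Lambda>0$. For some $\ell$ there are no maps $F:Z\to R^{M-1}\times R^{M-1}$ and $\chi:Z\to R$ such that, for all arcs $(v,w)$,*

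$$\|F(w)-F(v)\|\le\Lambda h,\qquad\big|\sigma(F(v),F(w))-\Omega(v,w)-\chi(w)+\chi(v)\big|\le\Lambda h^2. \tag{11}$$

**Proof.** Suppose that such maps $F_\ell,\chi_\ell$ exist for every $\ell$. Subtracting a constant $c$ from $F_\ell$ changes $\sigma(F_\ell(v),F_\ell(w))$ by $\sigma(F_\ell(w),c)-\sigma(F_\ell(v),c)$, which can be absorbed in $\chi_\ell$. So we may assume $F_\ell(0)=0$.

Each $F_\ell$ is Lipschitz with constant $\Lambda\sqrt{2M}$. By Kirszbraun's theorem it extends to $[0,1]^{2M}$ with the same constant. By the Arzelà–Ascoli theorem a subsequence converges uniformly to a Lipschitz map $F$. By Rademacher's theorem $F$ has a derivative $D$ at some interior point $z$. Put $G(v):=F(z)+D(v-z)$.

Fix coordinate indices $a\ne b$ and a small $s>0$. Choose grid squares with sides parallel to $e_a,e_b$, with one corner tending to $z$, and with side lengths $s_\ell\to s$. Let $(v_i)$ be the cyclic sequence of the $4s_\ell/h$ grid points on the boundary, oriented first along $e_a$ and then along $e_b$. Since both forms are bilinear and alternating,

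$$\sum_i\Omega(v_i,v_{i+1})=2s_\ell^2\,\Omega(e_a,e_b),\qquad\sum_i\sigma(G(v_i),G(v_{i+1}))=2s_\ell^2\,\sigma(De_a,De_b).$$

Write $A_i:=F_\ell(v_i)$ and $G_i:=G(v_i)$. A shift of the cyclic index gives

$$\sum_i\big(\sigma(A_i,A_{i+1})-\sigma(G_i,G_{i+1})\big)=\sum_i\sigma\big(A_i-G_i,\ (A_{i+1}-A_i)+(G_i-G_{i-1})\big).$$

When the second expression in (11) is summed around the square, the terms containing $\chi_\ell$ cancel. Consequently

$$2s_\ell^2\,|\sigma(De_a,De_b)-\Omega(e_a,e_b)|\le4s_\ell\Lambda h+4s_\ell(\Lambda+\|D\|)\max_i\|A_i-G_i\|.$$

Letting $\ell\to\infty$ along the subsequence, we get

$$|\sigma(De_a,De_b)-\Omega(e_a,e_b)|\le\frac{2(\Lambda+\|D\|)}{s}\sup_{\|v-z\|\le2s}\|F(v)-G(v)\|.$$

The right side tends to zero with $s$. Hence $\Omega(v,w)=\sigma(Dv,Dw)$ for all $v,w$. But $D$ maps $R^{2M}$ into $R^{2M-2}$ and so has a nonzero kernel. This contradicts the nondegeneracy of $\Omega$. ■

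### 4.3 Construction of the Polytopes

Fix $n\ge4$, the lengths $\gamma_t$ and the weights $\omega_t$. Put

$$d:=n-3,\qquad M:=d\sum_{t=1}^S\lfloor\gamma_t/2\rfloor,$$

and assume $M\ge1$. Write a point of $R^{2M}$ as $v=(v_{t,j})$, with $v_{t,j}\in R^d$ for $1\le t\le S$ and $1\le j\le2\lfloor\gamma_t/2\rfloor$. Set $v_{t,0}:=0$, and set $v_{t,\gamma_t}:=0$ when $\gamma_t$ is odd. With $v_t:=(v_{t,1},\dots,v_{t,\gamma_t})$, define

$$\Omega(v,w):=\sum_{t=1}^S\omega_t\,\beta_{\gamma_t}(v_t,w_t). \tag{12}$$

This is a direct sum of positive multiples of the forms $\beta_{2\lfloor\gamma_t/2\rfloor}$, so it is nondegenerate.

The next lemma encodes $\Omega$, on a grid of dimension $2M$, in a string-averaging operator on $R^n$. It uses the classical fact that any two of finitely many points on the moment curve in $R^4$ span an edge of their convex hull; see Gale [8].

**Lemma 4.3** *For every $\ell$ there are polytopes $C_{t,j}\subseteq V$, a function $\psi:Z\to R$, and points $x_{vw}\in V$ indexed by the arcs, such that the operator (3) has the following properties.*

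*(i) For every arc $(v,w)$ we have $E_T(x_{vw},x_{wv})<3h^2$ and*

$$|W_T(x_{vw},x_{wv})-\Omega(v,w)-\psi(w)+\psi(v)|<h^2 .$$

*(ii) For all arcs $(v,w)$ and $(v,w')$ we have $E_T(x_{vw},x_{vw'})<3h^2$ and $|W_T(x_{vw},x_{vw'})|<h^2$.*

*(iii) If all $\gamma_t$ are odd, there is $b\in V$ with $\|T(x_{vw})-x_{vw}-b\|<h$ for all arcs.*

*(iv) If $A:V\to R^N$ is linear and $\|A(Tx-Ty)\|\le\|A(x-y)\|$ for all $x,y$, then $A^*A$ is a multiple of the identity.*

**Proof.** We use a small parameter $\varepsilon>0$, then a large parameter $\lambda$, and finally a large parameter $\mu$, chosen in this order.

*Step 1: the points.* Assign distinct real numbers $s_v$ to the points of $Z$, and put

$$\alpha_v:=s_ve_1+s_v^2e_2+s_v^3e_3-\varepsilon s_v^4e_4\in V.$$

For an arc $(v,w)$, expand $(s-s_v)^2(s-s_w)^2=s^4+\pi_3s^3+\pi_2s^2+\pi_1s+\pi_0$. Let $\nu_{vw}=\nu_{wv}$ be the unit vector in the direction of $e_4-\varepsilon(\pi_1e_1+\pi_2e_2+\pi_3e_3)$. For $z\in Z$, the number $\langle\nu_{vw},\alpha_z-\alpha_v\rangle$ is a positive multiple of $-(s_z-s_v)^2(s_z-s_w)^2$. Thus

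$$\langle\nu_{vw},\alpha_z-\alpha_v\rangle=0\ \text{ if }z\in\{v,w\},\qquad\langle\nu_{vw},\alpha_z-\alpha_v\rangle<0\ \text{ otherwise}. \tag{13}$$

In particular $\nu_{vw}\ne\nu_{vw'}$ when $w\ne w'$. Define

$$J_{vw}(c):=c_1\nu_{vw}+\sum_{i=2}^dc_ie_{i+3}\quad(c\in R^d),\qquad g_{vw}:=\frac{\alpha_w-\alpha_v}{\|\alpha_w-\alpha_v\|^2}.$$

The map $J_{vw}=J_{wv}$ is a linear isometry whose range is orthogonal to $\alpha_w-\alpha_v$.

Write $[c]$ for the first coordinate of $c\in R^d$, and let $\zeta:=(2,0,\dots,0)\in R^d$. Put

$$c_{t,j}(v):=(L+1-j)\zeta+v_{t,j}\qquad(0\le j\le\gamma_t),$$

$$u_{t,j}(v):=c_{t,j-1}(v)-c_{t,j}(v)=\zeta+v_{t,j-1}-v_{t,j}\qquad(1\le j\le\gamma_t).$$

For $v\in Z$, both $[c_{t,j}(v)]$ and $[u_{t,j}(v)]$ are positive. For each arc and $0\le j\le\gamma_t$, define

$$\tau^{vw}_{t,j}:=\sum_{i=1}^j\big(\langle u_{t,i}(v),w_{t,i}-v_{t,i}\rangle+\varepsilon\big),\qquad p^{vw}_{t,j}:=\lambda\alpha_v+J_{vw}c_{t,j}(v)+\lambda^{-1}\tau^{vw}_{t,j}\,g_{vw}. \tag{14}$$

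The point $x_{vw}:=p^{vw}_{t,0}=\lambda\alpha_v+2(L+1)\nu_{vw}$ does not depend on $t$.

*Step 2: the projection inequalities.* We claim that, for fixed $\varepsilon$ and all large $\lambda$,

$$\big\langle p^{vw}_{t,j-1}-p^{vw}_{t,j},\ p^{zz'}_{t,j}-p^{vw}_{t,j}\big\rangle<0 \tag{15}$$

for all $t$, all $j\ge1$, and all distinct arcs $(v,w)$ and $(z,z')$. Abbreviate $u:=u_{t,j}(v)$. The first vector in (15) is

$$J_{vw}u-\lambda^{-1}\big(\langle u,w_{t,j}-v_{t,j}\rangle+\varepsilon\big)g_{vw}. \tag{16}$$

Hence the left side of (15) equals

$$\begin{aligned}&\lambda[u]\langle\nu_{vw},\alpha_z-\alpha_v\rangle-[u]\,[c_{t,j}(z)]\big(1-\langle\nu_{vw},\nu_{zz'}\rangle\big)\\&\quad+\langle u,z_{t,j}-v_{t,j}\rangle-\big(\langle u,w_{t,j}-v_{t,j}\rangle+\varepsilon\big)\langle g_{vw},\alpha_z-\alpha_v\rangle+O(\lambda^{-1}).\end{aligned}$$

There are three cases.

- If $z\notin\{v,w\}$, the expression tends to $-\infty$ by (13).
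- If $z=v$, then $z'\ne w$. The second term is negative, and the first, third and fourth vanish.
- If $z=w$, the first term vanishes, the second is nonpositive, and the third and fourth add up to $-\varepsilon$.

There are finitely many inequalities, so the claim follows. For large $\lambda$, each vector (16) also has a positive fourth coordinate.

*Step 3: the polytopes.* Choose unit vectors $a_0,\dots,a_n\in V$ with negative fourth coordinates, any $n$ of which are linearly independent. Put

$$\Pi:=\{y\in[-2,2]^n\mid\langle a_i,y\rangle\le1,\ i=0,\dots,n\}-\mu e_4,$$

$$C_{t,j}:=\operatorname{conv}\big(\Pi\cup\{p^{vw}_{t,j}\mid(v,w)\text{ an arc}\}\big).$$

The signs of the fourth coordinates allow us to choose $\mu$ so large that two things hold. First, (15) remains true with any point of $\Pi$ in place of $p^{zz'}_{t,j}$. Second, all points $p^{vw}_{t,j}$ lie in each half-space $H_i:=\{y\mid\langle a_i,y+\mu e_4\rangle\le1\}$. By (1),

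$$P_{C_{t,j}}(p^{vw}_{t,j-1})=p^{vw}_{t,j}. \tag{17}$$

To prove (iv), note that $\Pi\subseteq C_{t,j}\subseteq H_i$. Put $y_i:=a_i-\mu e_4$. For every sufficiently short $\xi\perp a_i$, the point $y_i+\xi$ lies in $\Pi$. For every $s>0$ it is the projection of $y_i+\xi+sa_i$ onto $H_i$, and hence onto every $C_{t,j}$. Thus

$$T(y_i+\xi+sa_i)=y_i+\xi,\qquad T(y_i)=y_i .$$

If $A$ is as in (iv), then $\|A\xi\|\le\|A\xi+sAa_i\|$ for all $s>0$, which gives $\langle A\xi,Aa_i\rangle\ge0$. Replacing $\xi$ by $-\xi$ gives equality. So each $a_i$ is an eigenvector of $A^*A$. Since $a_0$ has only nonzero coordinates in the basis $a_1,\dots,a_n$, all the eigenvalues coincide.

*Step 4: the values of $T$.* By (14) and (17),

$$T(x_{vw})-x_{vw}=J_{vw}\bar c(v)+\lambda^{-1}\bar\tau^{vw}g_{vw}, \tag{18}$$

where $\bar c(v):=\sum_t\omega_t(v_{t,\gamma_t}-\gamma_t\zeta)$ and $\bar\tau^{vw}:=\sum_t\omega_t\tau^{vw}_{t,\gamma_t}$. Since $x_{wv}-x_{vw}=\lambda(\alpha_w-\alpha_v)$, we have

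$$\langle T(x_{vw})-x_{vw},\ x_{wv}-x_{vw}\rangle=\bar\tau^{vw}.$$

For any $x,y$ we have $E_T(x,y)\le2\langle(Tx-x)-(Ty-y),y-x\rangle$. It follows that

$$W_T(x_{vw},x_{wv})=\bar\tau^{vw}-\bar\tau^{wv},\qquad E_T(x_{vw},x_{wv})\le2(\bar\tau^{vw}+\bar\tau^{wv}).$$

Put $\Delta_{t,j}:=w_{t,j}-v_{t,j}$. Exactly one of these vectors is nonzero, and its length is $h$. Therefore

$$\bar\tau^{vw}+\bar\tau^{wv}=\sum_t\omega_t\sum_{j=1}^{\gamma_t}\big(\langle\Delta_{t,j}-\Delta_{t,j-1},\Delta_{t,j}\rangle+2\varepsilon\big)\le h^2+2L\varepsilon .$$

By (6) and (12),

$$\bar\tau^{vw}-\bar\tau^{wv}=\sum_t\omega_t\sum_{j=1}^{\gamma_t}\langle u_{t,j}(v)+u_{t,j}(w),\Delta_{t,j}\rangle=\Omega(v,w)+\psi(w)-\psi(v),$$

where $\psi(v):=\sum_t\omega_t\big(\rho_{\gamma_t}(v_t)+2\sum_j\langle\zeta,v_{t,j}\rangle\big)$. This proves (i), provided $\varepsilon<h^2/(4L)$.

Finally, fix $\eta\in(0,1)$. We may take $\varepsilon$ so small that $\|\nu_{vw}-e_4\|\le\eta$ for all arcs. We may then take $\lambda$ so large that the last term in (18) has length at most $\eta$. Let $J$ be defined like $J_{vw}$, with $e_4$ in place of $\nu_{vw}$, and put $\Gamma:=2L+\sqrt d+1$. Since $\|\bar c(v)\|\le\Gamma-1$,

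$$\|x_{vw}-x_{vw'}\|\le4(L+1)\eta,\qquad\|T(x_{vw})-x_{vw}\|\le\Gamma,$$

$$\|T(x_{vw})-x_{vw}-J\bar c(v)\|\le\Gamma\eta .$$

If $\eta$ is small enough in terms of $h$, $L$ and $d$, the first two estimates give (ii). The third gives (iii), because $\bar c$ is constant when all $\gamma_t$ are odd. ■

## 5 THE DIMENSION OF SEQUENTIAL REALIZATIONS

We can now prove the lower bound. Lemma 4.1 turns a realization of the operator just constructed into a map on the grid, and Lemma 4.2 bounds the dimension of its target from below.

**Theorem 5.1** *Let $n\ge4$, and let string lengths $\gamma_1,\dots,\gamma_S$ and positive weights with sum one be given. There are polytopes $C_{t,j}\subseteq R^n$ such that every proximal $(N,k)$-realization of the operator (3) satisfies*

$$\lfloor k/2\rfloor\,N\ge(n-3)\sum_{t=1}^S\lfloor\gamma_t/2\rfloor . \tag{19}$$

*If all $\gamma_t$ are odd, then $\lfloor k/2\rfloor$ can be replaced by $\lfloor(k-1)/2\rfloor$.*

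**Proof.** The right side of (19) is $M$, and we may assume $M\ge1$. Take $\ell$ from Lemma 4.2, applied to the form (12) with $\Lambda:=312M^2$. Take the polytopes from Lemma 4.3.

Consider a proximal $(N,k)$-realization, and put $Q:=Q_k\cdots Q_1$. Let $k':=k-1$ if all $\gamma_t$ are odd, and $k':=k$ otherwise. Put $\kappa:=\lfloor k'/2\rfloor$ and suppose, for a contradiction, that $\kappa N<M$. Then $\kappa\le M-1$ and $k\le2\kappa+2\le2M$.

We first normalize the embedding. Write $\delta(x)=Ax+y_0$. Since $Q$ is nonexpansive, (4) and Lemma 4.3(iv) give $A^*A=c^2I$, with $c>0$ because $A$ is injective. Replace $\delta$ by $A/c$, and replace each $Q_j$ by

$$y\mapsto c^{-1}\big(Q_j(cy+y_0)-y_0\big).$$

If $Q_j$ is the proximity operator of $f_j$, this is the proximity operator of $c^{-2}f_j(c\,\cdot+y_0)$, and (4) is preserved. So we may assume that $\delta$ is a linear isometry. Then

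$$E_Q(\delta x,\delta y)=E_T(x,y),\qquad W_Q(\delta x,\delta y)=W_T(x,y).$$

With the notation of Lemma 4.1, define

$$G(x):=\Phi_{k'}\big(r_1(\delta x),\dots,r_{k'}(\delta x)\big)\in R^{\kappa N}\times R^{\kappa N}.$$

Appending zeros to both factors, we regard $G$ as a map into $R^{M-1}\times R^{M-1}$. This does not change $\sigma$.

Call $(x,y)$ a **test pair** if it has the form $(x_{vw},x_{wv})$ or $(x_{vw},x_{vw'})$. For a test pair write $r_j=r_j(\delta x)$ and $r'_j=r_j(\delta y)$. We have $E_T(x,y)<3h^2$, so (8) and (7) give

$$\|r'_j-r_j\|\le\sqrt{6M}\,h,\qquad\|G(y)-G(x)\|\le6Mh. \tag{20}$$

We claim that there is a function $\tilde\varphi$ on $V$ such that, for all test pairs,

$$\big|W_T(x,y)-\sigma(G(x),G(y))-\tilde\varphi(y)+\tilde\varphi(x)\big|\le7Mh^2. \tag{21}$$

If $k'=k$, this follows from (7) and (9). If $k'=k-1$, let $b$ be as in Lemma 4.3(iii). The last summand of $\beta_k(r,r')$ equals

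$$\langle r'_{k-1},r'_k-2\delta b\rangle-\langle r_{k-1},r_k-2\delta b\rangle-\langle r'_{k-1}-r_{k-1},\ r_k+r'_k-2\delta b\rangle .$$

The first two terms can be absorbed in $\tilde\varphi$. Since $r_k=\delta(Tx-x)$ and $r_k'=\delta(Ty-y)$, Lemma 4.3(iii) and (20) bound the third by $2\sqrt{6M}\,h^2$. As $\frac32+2\sqrt{6M}\le7M$, the claim follows again.

For each $v\in Z$ choose one of the points $x_{vw}$ and call it $x_v$. Put

$$F(v):=G(x_v),\qquad\chi(v):=\psi(v)-\tilde\varphi(x_v).$$

Let $(v,w)$ be an arc. Consecutive members of the list $x_v,x_{vw},x_{wv},x_w$ form test pairs. Let $G_0,G_1,G_2,G_3$ be their images under $G$. By (20), $\|F(w)-F(v)\|\le18Mh$. Moreover,

$$\sum_{i=0}^2\sigma(G_i,G_{i+1})-\sigma(G_0,G_3)=\sigma(G_1-G_0,G_2-G_0)+\sigma(G_2-G_0,G_3-G_0),$$

and the right side has absolute value at most $(6\cdot12+12\cdot18)M^2h^2=288M^2h^2$. Apply (21) and Lemma 4.3(i), (ii) to the three test pairs and add. This gives

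$$\big|\sigma(F(v),F(w))-\Omega(v,w)-\chi(w)+\chi(v)\big|\le(288M^2+21M+3)h^2\le\Lambda h^2 .$$

Thus $F$ and $\chi$ satisfy (11), contrary to the choice of $\ell$. ■

Let $\mathcal N(n,S,L,k)$ be the least $N$ such that every string-averaging operator on $R^n$, with $S$ strings of length at most $L$, has an $(N,k)$-realization. We set it equal to $\infty$ if there is no such $N$.

**Theorem 5.2** *Let $n\ge4$, $S\ge2$ and $L\ge2$.*

*(i) If $k\le L$, then $\mathcal N(n,S,L,k)=\infty$.*

*(ii) For $k=L+1$ we have $(n-3)S\le\mathcal N(n,S,L,L+1)\le nS$.*

*(iii) For every $k\ge L+1$,*

$$\frac n7\Big(1+\frac{SL}k\Big)\le\mathcal N(n,S,L,k)\le3n\Big(1+\frac{SL}k\Big).$$

*The same statements hold if proximal realizations are admitted.*

**Proof.** (i) We use the familiar extremal property of equally spaced lines. Put $\theta:=\pi/(L+1)$. Take the lines through the origin of the $(e_1,e_2)$-plane at angles $\theta,2\theta,\dots,L\theta$ from $e_1$ as one string. Take their mirror images in the $e_1$-axis as another. Give each string weight $\frac12$, splitting one of them into identical copies if $S>2$. Then $T(0)=0$ and $T(e_1)=-\cos^{L+1}(\theta)\,e_1$.

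In a proximal realization, let $z_j$ be the difference of the images of $\delta(e_1)$ and $\delta(0)$ after $j$ steps. Then $z_k=-\cos^{L+1}(\theta)z_0\ne0$, so no $z_j$ vanishes. Let $\theta_j$ be the angle between $z_{j-1}$ and $z_j$. Proposition 2.1 gives $\theta_j<\pi/2$ and $\|z_j\|\le\|z_{j-1}\|\cos\theta_j$. Also $\sum_j\theta_j\ge\pi$, so $k\ge3$. Since $\log\cos$ is decreasing and strictly concave on $[0,\pi/2)$,

$$\cos^{L+1}\frac{\pi}{L+1}\le\prod_{j=1}^k\cos\theta_j\le\cos^k\frac\pi k .$$

Strict concavity also shows that $\cos^k(\pi/k)$ is strictly increasing for $k\ge3$. Hence $k\ge L+1$.

(ii) The upper bound is [6, Theorem 5.1]. For the lower bound, apply Theorem 5.1 above with all $\gamma_t=L$ and $k=L+1$, using its last assertion when $L$ is odd. In both cases it gives $\lfloor L/2\rfloor N\ge(n-3)S\lfloor L/2\rfloor$.

(iii) We have $n-3\ge n/4$ and $\lfloor L/2\rfloor\ge L/3$, so (19) gives $6N\ge nSL/k$. Injectivity of $\delta$ gives $N\ge n$. Adding these proves the lower bound.

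For the upper bound, put $r:=\lfloor k/(L+1)\rfloor$, so that $r\ge k/(2L+2)\ge k/(3L)$. Proposition 3.3 with $q=\lceil S/r\rceil$ uses at most $r(L+1)\le k$ projections, in dimension $(q+2)n\le3n(1+SL/k)$. ■

Theorem 5.1 also compares the two methods that the general scheme of [6] combines. The operator of the block-iterative method of Aharoni and Censor [1] with $B$ fixed blocks, as in [6, Section 3.2], is a product of $B$ convex combinations of projections on $V$.

**Corollary 5.3** *Let $n\ge4$, let all $\gamma_t$ be even, and let $T$ be the operator of Theorem 5.1. If a block-iterative operator on $R^n$ with $B$ fixed blocks equals $T$, then*

$$B\ge\Big(1-\frac3n\Big)\sum_{t=1}^S\gamma_t,$$

*whatever sets, weights and block sizes it uses.*

**Proof.** By Proposition 2.1 the blocks form a proximal $(n,B)$-realization, with $\delta$ the identity. Apply (19). ■

The obstruction is stable under perturbation. For an isometric embedding, the proof of Theorem 5.1 uses only the strict inequalities of Lemma 4.3(i)–(iii). Its conclusion therefore holds for the isometric proximal realizations of every map that is sufficiently close to $T$ on the finite set $\{x_{vw}\}$. In particular, although our polytopes have a common point, the bound for isometric realizations also occurs for inconsistent problems. It suffices to add, with a small weight, one more string whose only set is a point outside $C_{1,1}$.

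We do not know the exact value in Theorem 5.2(ii), and the argument gives no lower bound for $n=2,3$. The value $nS$ cannot be correct for every $n$. On the real line a product of projections is again a projection, so Proposition 3.2 gives dimension two for all $S$ and $L$. Also, the compactness argument in Lemma 4.2 gives no estimate for the number of vertices of the polytopes.

**Example 5.4** Let $n=100$ and $S=50$. For strings of length one, Pierra's space has dimension $5000$, but Proposition 3.2 needs only dimension $101$. For strings of length two, the translation of [6] uses three projections in dimension $5000$. For the polytopes of Theorem 5.1, every realization with three projections needs dimension at least $4850$. With $150$ projections, Proposition 3.3 reaches dimension $300$. A block-iterative method in $R^{100}$ needs at least $98$ consecutive blocks to reproduce one iteration, which string-averaging performs with two parallel rounds of projections and one average.
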